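# Dimensions of the Primal and Dual Pareto Fronts under the Duality Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thach's duality equation links a vector-optimization problem with $m$ linear criteria, over a compact convex set with free disposal, to a dual problem with Leontief criteria. We ask which pairs $(s,t)$ can be the Hausdorff dimensions of the two Pareto fronts. We prove that either $s$ and $t$ are integers with $s+t=m-1$, or $\lfloor s\rfloor+\lfloor t\rfloor\ge m$. The first case occurs exactly when every primal efficient solution satisfies the duality equation with every dual efficient solution. In the range $s,t\le m-5$ there is no other restriction. For $m\ge3$ the possible dimensions of a single front are exactly $0$, $1$ and the real numbers in $[2,m-1]$.

2000 Mathematics Subject Classification: 90C29, 49N15, 52A20, 28A78.

*Key words:* vector-optimization, duality equation, Pareto front, Hausdorff dimension.

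## 1. Introduction

In [13] Thach pairs the maximization of $m$ linear production functions with the maximization of $m$ Leontief functions. A feasible solution of either problem is weakly efficient exactly when it satisfies a duality equation with some feasible solution of the other; see [14] for an extension. He concludes that each efficient set can be studied through the other. For $m=1$ the link is complete, since every primal optimum satisfies the equation with every dual optimum. For $m\ge2$ the correspondence is many-valued, and one Pareto front may be a point while the other is a simplex. What, then, does the size of one front say about the size of the other, and when does the complete link survive?

Let $s$ and $t$ be the Hausdorff dimensions of the two fronts. We show that $s+t\ge m-1$, with equality exactly when the complete link survives, and that $s$ and $t$ are then integers. In every other case $\lfloor s\rfloor+\lfloor t\rfloor\ge m$. We also show that these are the only restrictions when $s,t\le m-5$. With 13 criteria, for example, the pairs $(6,6)$ and $(6.1,7.1)$ occur, but $(6.9,6.9)$ does not. Finally, a front of dimension less than 2 is covered by $m$ rectifiable curves, whereas every real number in $[2,m-1]$ is the dimension of some front.

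The closest earlier work concerns individual faces. The geometric duality of Heyde and Löhne [9] for linear problems matches faces of complementary dimensions. For polytopes, the inequality $s+t\ge m-1$ follows from such a matching. Heyde [8] extends geometric duality to convex problems. Ma and Sun [11] study the dimensions of faces of a convex body and its polar, using, as we do, a theorem of Anderson and Klee [2]. Hamada et al. [7] identify Pareto sets with simplices for smooth strongly convex problems satisfying a rank condition. We assume neither polyhedrality nor smoothness, and we treat the whole fronts, including the points that the sufficient conditions of [13] do not certify. We have not found this question in the literature.

Sec. 2 fixes the setting and the tools. Sec. 3 derives the restrictions from the duality equation, and Sec. 4 constructs problems with prescribed dimensions. Sec. 5 says what remains open.

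## 2. Preliminaries

Vectors are ordered coordinatewise, and $a>0$ means that all coordinates are positive. The product $a\circ b$, the quotient $a/b$ and $\log a$ are also coordinatewise. We write $\mathbf 1$ for the vector of ones, $e_j$ for the unit vectors, $\dim$ for Hausdorff dimension and $\operatorname{tdim}$ for topological dimension.

A *corner* is a compact convex set $A\subset R^m_+$ with nonempty interior such that $0\le a'\le a\in A$ implies $a'\in A$. Its conjugate
$$A^*=\{b\ge0:\ a^Tb\le1\ \ \forall a\in A\}$$
is a corner, and $A^{**}=A$. The *front* of a corner is the set of its maximal points.

In [13] one is given $m$ vectors $c^i>0$ in $R^{n_i}$ and a corner $X\subset R^{n_1}\times\dots\times R^{n_m}$. The primal and dual problems are
$$f_i(x)={c^i}^Tx^i\to\max,\ \ x\in X,\qquad\qquad f_i^*(u)=\min_j u^i_j/c^i_j\to\max,\ \ u\in X^*,$$
and the duality equation is
$$\sum_{i=1}^m f_i(x)f_i^*(u)=1.\tag{1}$$

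The outcome set $A=f(X)$ is a corner. A vector $b\ge0$ lies in $f^*(X^*)$ if and only if $(b_1c^1,\dots,b_mc^m)\in X^*$, that is, if and only if $b\in A^*$. So the dual outcome set is $B=A^*$, and (1) reads $a^Tb=1$. Every corner $A$ arises in this way, by taking $n_i=1$ and $c^i=1$.

We may therefore work with $A$ and $B$. Their fronts are denoted by $E$ and $E^*$, and we put $s=\dim E$, $t=\dim E^*$. Both numbers are at most $m-1$. Set
$$S=\{(a,b)\in A\times B:\ a>0,\ b>0,\ a^Tb=1\},$$
and let $P\subset A$ and $P^*\subset B$ be the projections of $S$. Thus $S$ consists of the outcomes of those pairs for which [13, Theorem 4.3] certifies efficiency on both sides. For $a\in P$ and $b\in P^*$ define the faces
$$N(a)=\{b'\in B:\ a^Tb'=1\},\qquad N(b)=\{a'\in A:\ b^Ta'=1\}.$$

Let $\Delta=\{p>0:\mathbf 1^Tp=1\}$. For $p>0$ let $\alpha(p)$ be the unique maximizer of $p^T\log a$ over the positive points of $A$. In the next lemma, (i) is the splitting used in [5], and (iii) is a form of the density theorem of [3].

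**Lemma 2.1.**

(i) *The map $p\mapsto(\alpha(p),p/\alpha(p))$ is a homeomorphism of $\Delta$ onto $S$, with inverse $(a,b)\mapsto a\circ b$.*

(ii) *If $p,q>0$ and $\alpha(p)\ne\alpha(q)$, then $(p-q)^T(\log\alpha(p)-\log\alpha(q))>0$.*

(iii) *$P\subset E\subset\overline P$, and likewise for $P^*$ and $E^*$.*

*Proof.* For $p\in\Delta$, the optimality condition says that $a=\alpha(p)$ if and only if $a\in A$, $a>0$ and $p/a\in B$. The map $\alpha$ is continuous by uniqueness and compactness. This gives (i). Adding the two strict optimality inequalities gives (ii).

A point of $P$ maximizes a positive linear form, so it is in $E$. Conversely, let $a^0\in E$ and $0<\varepsilon<1$. Maximize $\sum_i\log(a_i-(1-\varepsilon)a^0_i)$ over the points $a\in A$ with $a>(1-\varepsilon)a^0$. The maximizer is positive and has a positive normal, so it is in $P$. As $\varepsilon\to0$, every cluster point of the maximizers dominates $a^0$, and hence equals $a^0$. ∎

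By (i), the *fibre* $\{p\in\Delta:\alpha(p)=a\}$ of a point $a\in P$ equals $\Delta\cap(a\circ N(a))$. It is convex and has the same dimension as $N(a)$.

We use the following known results.

- **(K1)** [2] The boundary points of a convex body in $R^m$ whose normal cones have dimension at least $m-d$ form a set of Hausdorff dimension at most $d$.
- **(K2)** [4] A point in the relative interior of a $j$-dimensional proper face of a convex body is a limit of points lying in exposed faces of dimension at most $j$.
- **(K3)** [10, Chapters VI, VII] For $Y\subset R^m$ we have $\operatorname{tdim}Y\le\dim Y$. If $Y$ is compact and $\operatorname{tdim}Y<d$, then every continuous map $Y\to R^d$ is a uniform limit of continuous maps omitting $0$.
- **(K4)** [12] A segment cannot be partitioned into countably many nonempty closed sets, unless there is only one.
- **(K5)** [6, Chapter 7] If $W$ has upper box dimension $0$, then $\dim(Y\times W)\le\dim Y$. For Borel $Y$, taking the product with a $k$-dimensional convex set increases the dimension by $k$.

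## 3. Duality equation and restrictions on the dimensions

We first read the dimension of $P$ from the dual problem. Put
$$\nu=\min_{a\in P}\dim N(a),\qquad \nu^*=\min_{b\in P^*}\dim N(b),\qquad d=m-1-\nu,\qquad d^*=m-1-\nu^*.$$

**Theorem 3.1.** *We have $\operatorname{tdim}P=\dim P=d$ and $\operatorname{tdim}P^*=\dim P^*=d^*$. In particular, $s\ge d$ and $t\ge d^*$.*

*Proof.* At each point of $P$ the normal cone of $A$ has dimension at least $\nu+1$. So $\dim P\le d$ by (K1). It remains to show that $\operatorname{tdim}P\ge d$, and we may assume $d\ge1$.

Take $a^0\in P$ with $\dim N(a^0)=\nu$, and a point $p^0$ in its fibre. Let $T$ be the orthogonal complement of the direction space of this fibre in $\mathbf 1^\perp$. Then $\dim T=d$. Let $\psi(a)$ be the orthogonal projection of $\log a-\log a^0$ onto $T$, and let $D$ be a small closed ball about $0$ in $T$.

For $q\in\partial D$ we have $\alpha(p^0+q)\ne a^0$, so Lemma 2.1(ii) gives
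$$q^T\psi(\alpha(p^0+q))>0.$$
By compactness this inequality persists for every continuous map close enough to $\psi$ on $Y=\alpha(p^0+D)$. By Brouwer's theorem every such map has a zero on $Y$. Hence $\operatorname{tdim}Y\ge d$ by (K3), and $Y\subset P$. The dual statement follows by symmetry. ∎

Next we determine when the complete link of the scalar case survives.

**Theorem 3.2.** *We have $d+d^*\ge m-1$, and the following are equivalent.*

(i) *$d+d^*=m-1$.*

(ii) *Every primal efficient $x$ and every dual efficient $u$ satisfy (1).*

(iii) *$E=L\cap R^m_+$ for an affine subspace $L$.*

(iv) *$s+t=m-1$.*

*When they hold, $s=d$ and $t=d^*$. When they fail, $\lfloor s\rfloor+\lfloor t\rfloor\ge m$.*

*Proof.* Let $a\in P$ and let $b'$ be a relative interior point of $N(a)$. Since $N(a)$ contains a positive point, $b'>0$, and so $b'\in P^*$. Each $a'\in N(b')$ attains its maximum over $N(a)$ at $b'$, and is therefore constant on $N(a)$:
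$$a'^Tb=1\qquad\forall a'\in N(b'),\ \forall b\in N(a).\tag{2}$$
Consequently
$$\dim N(a)+\dim N(b')\le m-1.\tag{3}$$
Thus $\nu+\nu^*\le m-1$, which is the asserted inequality.

(i)⇒(ii). Now $\nu+\nu^*=m-1$. By (3), $\dim N(a)=\nu$ for all $a\in P$. By symmetry, $\dim N(b)=\nu^*$ for all $b\in P^*$.

Let $(a,b)\in S$ and take $b'$ as above. By (2), $N(b')\subset N(b)$. These are faces of equal dimension, so they coincide. Hence for $(a,b)\in S$ the face $N(b)$ is determined by $a$. Symmetrically, $N(a)$ is determined by $b$.

Call $S\cap(N(b)\times N(a))$ the *cell* of $(a,b)$. By (2) it contains every positive pair in $N(b)\times N(a)$. If $(a^1,b^1)$ belongs to it, then $(a,b^1)$ and $(a^1,b)$ are in $S$, so $N(b^1)=N(b)$ and $N(a^1)=N(a)$. The cells therefore partition $S$ into relatively closed sets.

Each cell contains the product of the relative interiors of $N(b)$ and $N(a)$, which is homeomorphic to $R^{m-1}$. By invariance of domain, it has interior points in $S\cong\Delta$. So there are only countably many cells. Applying (K4) to segments in $\Delta$, we see that there is just one. Hence $a^Tb=1$ on $P\times P^*$, and by Lemma 2.1(iii) also on $E\times E^*$.

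(ii)⇒(iii), (iv). Let $L=\{a:\ a^Tb=1\ \forall b\in E^*\}$, so that $E\subset L$. Every point of $B$ lies below a point of $E^*$, so $L\cap R^m_+\subset A$. Since $E^*$ contains a positive vector, $L\cap R^m_+\subset E$. This proves (iii). Moreover,
$$s+t\le\dim L+\dim\operatorname{aff}E^*=m-1\le d+d^*\le s+t.$$
So (iv) holds, with $s=d$ and $t=d^*$.

(iv)⇒(i) follows from Theorem 3.1.

(iii)⇒(ii). Let $b\in E^*$ and $\mu=\max_{a\in E}b^Ta\in(0,1]$. By linear programming duality there is $v\ge0$ with $(b+v)^Ta=\mu$ for all $a\in L$. Then $(b+v)/\mu$ belongs to $B$ and dominates $b$. Hence $v=0$ and $\mu=1$.

Finally, if (i) fails, then $\lfloor s\rfloor+\lfloor t\rfloor\ge d+d^*\ge m$. ∎

The points of $E\setminus P$ can raise the dimension, as Sec. 4 shows. They cannot do so when $d\le1$.

**Theorem 3.3.** *If $d\le1$, then $E$ is covered by $m$ rectifiable curves, and $s=d$. In particular, $s\notin(0,1)\cup(1,2)$ for every corner.*

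*Proof.* If $d=0$, then the connected set $P$ is a point, and so is $E$. Suppose that $d=1$, so that every fibre has dimension at least $m-2$.

The function $\varphi(p)=\sup\{p^T\log a:\ a\in A,\ a>0\}$ is convex, bounded and lower semicontinuous on $\overline\Delta$. On $\Delta$ it has the continuous subgradient $\log\alpha(p)$, so it is differentiable there. Its tangent hyperplane at $p\in\Delta$ touches the graph exactly over the closure of the fibre through $p$.

Apply (K2) to the epigraph of $\varphi$, truncated above $\sup\varphi$. We find that if $C$ is a fibre, then every face of $\overline C$ that meets $\Delta$ has dimension at least $m-2$. Such a face of dimension $m-2$ therefore has no relative boundary point in $\Delta$, and is a full hyperplane section of $\overline\Delta$. We conclude:

(∗) If $q\in\Delta$ is not an interior point of its fibre $C$, then $H\cap\Delta\subset C$ for some hyperplane $H$ of $\operatorname{aff}\Delta$ through $q$.

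Every fibre contains such a point $q$, because $\Delta$ is connected and is not a single fibre. Fix $p^0\in\Delta$. A hyperplane meeting $\Delta$ has vertices of $\overline\Delta$ strictly on both sides, so it meets one of the half-open segments $[p^0,e_i)$. Hence
$$P=\bigcup_{i=1}^m\alpha([p^0,e_i)).\tag{4}$$

We claim that every coordinate $\alpha_j$ is quasiconcave on $\Delta$. First, $\alpha$ is invariant under scaling, so Lemma 2.1(ii), applied to the points $q+\tau e_j$, shows that $\alpha_j$ is nondecreasing along $[q,e_j)$.

Now let $q^2\in[q^1,q^3]$. We may assume that the fibre $C$ of $q^2$ contains neither $q^1$ nor $q^3$. Moving $q^2$ within $C$ along the segment, we may also assume that it is not interior to $C$. The hyperplane $H$ given by (∗) then strictly separates $q^1$ from $q^3$.

- If $e_j\notin H$, one of $q^1,q^3$, say $q$, lies on the side opposite to $e_j$. The segment $[q,e_j)$ meets $C$, so $\alpha_j(q)\le\alpha_j(q^2)$.
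- If $e_j\in H$, then $[q^2,e_j)\subset C$. Letting the weight tend to $e_j$ gives $\alpha_j(q^2)=\max_{a\in A}a_j$.

This proves the claim.

A bounded quasiconcave function on an interval has bounded variation. So the curves in (4) have finite length, and adding an endpoint to each gives $m$ rectifiable curves covering $\overline P\supset E$. Thus $s=1$. The last assertion follows because $s<2$ implies $d\le1$. ∎

## 4. Problems with prescribed dimensions

We say that $(s,t)$ *occurs for* $m$ if it is the pair of dimensions of some corner in $R^m$. By conjugacy, $(t,s)$ then occurs too.

**Theorem 4.1.** *Let $s,t\in[0,m-1]$. The pair $(s,t)$ occurs for $m$ in each of the following cases:*

(i) *$s$ and $t$ are integers and $s+t\ge m-1$;*

(ii) *$t$ is an integer and $s+t\ge m+1$.*

*Proof.* The conjugate of $B\times[0,1]$ has the front $\{(\tau a,1-\tau):a\in E,\ 0\le\tau\le1\}$. So if $(s,t)$ occurs for $m$, then $(s+1,t)$ and $(s,t+1)$ occur for $m+1$. The nonnegative part of the Euclidean unit ball of $R^n$ is its own conjugate and gives $(n-1,n-1)$. Starting from $n=s+t-m+2$ we obtain (i).

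By the same operation and (i), it suffices to prove (ii) for $t=m-1$ and $2<s<m-1$. Let $D$ be the unit quarter disc in $R^2_+$, and let $\Gamma$ be a closed arc of the unit circle in the open quadrant. There is a continuous map $\phi:\Gamma\to[1,2]^{m-2}$ whose graph has dimension $s$, and which takes the value $2\cdot\mathbf 1$ at some point $z^0$. Indeed, the graph of fractional Brownian motion of index $\theta\in(0,1)$ in $R^{m-2}$ almost surely has dimension $\min\{1/\theta,\ 1+(m-2)(1-\theta)\}$ by [1]. We rescale a suitable path and append a linear piece.

Let $A_j\subset R^3$ be the smallest corner containing $D\times\{0\}$ and the graph of $\phi_j$. Put
$$g_j(z)=\max\{y_j:(z,y_j)\in A_j\},\qquad A=\{(z,y):\ z\in D,\ 0\le y\le g(z)\}.$$
The front of the corner $A$ lies in the graph of $g$.

A point $z$ of the open quarter circle is the only maximizer of $z^Tz'$ over $z'\in D$. So $(z,g(z))$ is efficient, with $g=\phi$ on $\Gamma$ and $g=0$ on the rest of that circle. On the interior of $D$, and on each open radius bounding $D$, the concave map $g$ is locally Lipschitz. Hence $\dim E=s$.

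Finally, the positive vector $(z^0,\mathbf 1)$ exposes the single positive point $(z^0,2\cdot\mathbf 1)$. So $\nu^*=0$, and $t=m-1$ by Theorem 3.1. ∎

To reach the boundary $\lfloor s\rfloor+\lfloor t\rfloor=m$ with both fronts fractal, we need a corner with $d+d^*=m$ whose faces branch infinitely often. We start from a construction in the plane.

Let $\sigma$ range over finite binary words. Write $\sigma^-$ for the parent of a nonempty word, and $\rho\preceq\sigma$ when $\rho$ is a *nonempty* prefix of $\sigma$. Put
$$g^\emptyset(z)=(1-6z_1-2z_2,\ 1-2z_1-6z_2,\ 1-5z_1-5z_2).$$
Given vectors $\xi_\sigma\in R^2$ and $\mu_\sigma\in R^3$ for the nonempty words, define
$$\ell_\sigma(z)=\xi_\sigma^Tz-1,\qquad g^\sigma=g^\emptyset-\sum_{\rho\preceq\sigma}\ell_\rho\,\mu_\rho,\qquad R_\sigma=\{z\ge0:\ g^\sigma(z)\ge0\},$$
$$T_\sigma=\{z\in R_{\sigma^-}:\ \ell_\sigma(z)\ge0\},\qquad T'_\sigma=T_{\sigma0}\cup T_{\sigma1},\qquad c_\sigma=\max_{R_\sigma}\ell_\sigma,\qquad\delta_n=2^{-n^2}.$$

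**Lemma 4.2.** *One can choose $\xi_\sigma\ge(2,2)$ and $\mu_\sigma\ge\mathbf 1$ so that, for every word $\sigma$, the sets $T_{\sigma0}$ and $T_{\sigma1}$ are disjoint triangles in the open quadrant, and the following hold when $\sigma$ has length $n\ge1$.*

(a) *On $T'_\sigma$ we have $\ell_\sigma\ge(1-\delta_n)c_\sigma>0$ and $g^\sigma\le\delta_n\mathbf 1$.*

(b) *The diameter of $T'_\sigma$, the distances $\|\xi_{\sigma i}-\xi_\sigma\|$, and the oscillation of $\ell_\rho/c_\rho$ on $T'_\sigma$ for each $\rho\preceq\sigma$ are at most $\delta_n$.*

*Proof.* Write $g^\sigma_j=M^\sigma_j(1-{\xi^\sigma_j}^Tz)$. We maintain two distinct positive vertices $o_{\sigma0},o_{\sigma1}$ of $R_\sigma$. At each of them exactly two of the functions $g_j^\sigma$ vanish, with independent gradients. For $n\ge1$ we also maintain that the bounds required on $T'_\sigma$ hold strictly on the set $\{o_{\sigma0},o_{\sigma1}\}$, and that $\|\xi^\sigma_j-\xi_\sigma\|<\delta_n$. For the empty word take $(3/20,1/20)$ and $(1/20,3/20)$.

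Let $\tau$ be a child of $\sigma$. After renumbering, $g_1^\sigma=g_2^\sigma=0<g_3^\sigma$ at $o_\tau$. Let $\ell_\tau$ be the positive multiple of $\varepsilon-g_1^\sigma-g_2^\sigma$ with constant term $-1$, so that
$$\xi_\tau=\frac{M^\sigma_1\xi^\sigma_1+M^\sigma_2\xi^\sigma_2}{M^\sigma_1+M^\sigma_2-\varepsilon}\ge(2,2).$$
For small $\varepsilon>0$, the set $T_\tau$ is a small triangle with vertex $o_\tau$ on which $g_3^\sigma>0$. Doing this for both children gives the assertions for $\sigma$.

Take $\mu_{\tau1}=\mu_{\tau2}=\mu$ large. The set $\{g_1^\tau\ge0,\ g_2^\tau\ge0,\ \ell_\tau\ge0\}$ is a triangle. It shares with $T_\tau$ the side on which $\ell_\tau=0$, and its third vertex $o'$ is interior to $T_\tau$. As $\mu\to\infty$ we have $\ell_\tau(o')\to0$, so $g_3^\sigma(o')/\ell_\tau(o')\to\infty$.

Take $\mu_{\tau3}$ slightly larger than this quotient. Then $g_3^\tau$ is slightly negative at $o'$, and it is positive on the opposite side. Its zero line cuts off $o'$ and creates two vertices $o_{\tau0},o_{\tau1}$ of the required kind. One of them attains $c_\tau$.

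Since all three $\mu_{\tau j}$ are large, each $\xi_j^\tau$ is close to $\xi_\tau$. As $\mu_{\tau3}$ decreases to the quotient, both new vertices tend to $o'$, and the values of $g^\tau$ at them tend to $0$. Since $\ell_\tau(o')>0$, all the strict bounds for $\tau$ can be met. ∎

Let $\Omega$ be the space of infinite binary words, and let $\Omega_i$ consist of those beginning with $i$. By (a), $T'_\sigma\subset T_\sigma$. So along each $\omega\in\Omega$ the triangles shrink to a point $z_\omega>0$. By (b), the vectors $\xi_\sigma$ converge along $\omega$, uniformly in $\omega$, to a vector $\xi_\omega>0$.

**Theorem 4.3.** *If $0\le s,t\le m-5$ and $\lfloor s\rfloor+\lfloor t\rfloor\ge m$, then $(s,t)$ occurs for $m$.*

*Proof.* Put $k=\lfloor s\rfloor-2$ and $r=m-5-k$. Then $2\le s-k\le r$ and $3\le t-r\le k$. Choose compact sets $K\subset[0,\frac12]^r$ and $K'\subset[0,\frac12]^k$ with
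$$\dim K=s-k,\qquad\dim K'=t-r.$$
Choose a continuous map $\kappa$ on $\Omega$ that sends $\Omega_0$ onto $K$ and vanishes on $\Omega_1$. Choose a continuous map $\kappa'$ that sends $\Omega_1$ onto $K'$ and vanishes on $\Omega_0$.

Let $\kappa_\sigma$ and $\kappa'_\sigma$ be their coordinatewise infima over the words extending $\sigma$, and put
$$\gamma_\sigma=\kappa_\sigma-\kappa_{\sigma^-}\ge0,\qquad\zeta_\sigma=\mathbf 1-\kappa'_\sigma.$$
Along $\omega$, the series $\sum\gamma_\sigma$ converges to $\kappa(\omega)$, and $\zeta_\sigma$ decreases to $\zeta_\omega=\mathbf 1-\kappa'(\omega)$. Both convergences are uniform in $\omega$.

*Step 1: the corner.* Write points of $R^m$ as $a=(z,w,y,v)\in R^2\times R^k\times R^3\times R^r$, and let $x=(z,w)$. Define
$$\lambda_\sigma(x)=\xi_\sigma^Tz+\zeta_\sigma^Tw-1,$$
$$G^\sigma(x)=g^\emptyset(z)-(\mathbf 1^Tw)\mathbf 1-\sum_{\rho\preceq\sigma}\lambda_\rho(x)\mu_\rho,\qquad H^\sigma(x)=\mathbf 1-\sum_{\rho\preceq\sigma}\frac{\lambda_\rho(x)}{c_\rho}\gamma_\rho,$$
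$$A=\{a\ge0:\ y\le G^\sigma(x),\ v\le H^\sigma(x)\ \text{ for all words }\sigma\}.$$

Write the constraints on $y_j$ and $v_i$ as ${b_j^\sigma}^Ta\le1$ and $(\hat b_i^\sigma)^Ta\le1$, and put $n_\rho=(\xi_\rho,\zeta_\rho,0,0)$. Then $b_j^\sigma$ is the weighted average of $b_j^\emptyset$, with weight 1, and the vectors $n_\rho$ for $\rho\preceq\sigma$, with weights $\mu_{\rho j}$. Likewise $\hat b_i^\sigma$ is the weighted average of $\hat b_i^\emptyset=(0,0,0,e_i)$ and the $n_\rho$, with weights $\gamma_{\rho i}/c_\rho$.

These constraint vectors form a bounded set $V\ge0$, and the constraints for the empty word bound $A$. So $A$ is a corner. Since $\mu_{\rho j}\ge1$,
$$b_j^\sigma\to n_\omega=(\xi_\omega,\zeta_\omega,0,0)\quad\text{as }\sigma\to\omega.\tag{5}$$
Here $\sigma\to\omega$ means that the common prefix of $\sigma$ and $\omega$ grows without bound. In particular $n_\omega\in B$.

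*Step 2: the certified points.* Let $z>0$, $w\ge0$ and $G^\sigma(x)\ge0$, and put $h=1-\zeta_\sigma^Tw$. Since $\zeta$ decreases along words,
$$0\le G_j^\sigma(x)\le M_j^\sigma(h-{\xi_j^\sigma}^Tz).$$
So $h>0$, $z/h\in R_\sigma$ and $G^\sigma(x)\le h\,g^\sigma(z/h)$. For a child $\tau$ of $\sigma$ we also have $\lambda_\tau(x)\le h\,\ell_\tau(z/h)$. Therefore
$$\lambda_\tau(x)\ge0\ \Longrightarrow\ z/h\in T_\tau.\tag{6}$$
Thus $\lambda_\tau(x)\ge0$ for at most one child. If this happens and $\sigma$ has length $n\ge1$, then (a) gives $\lambda_\sigma(x)=h\,\ell_\sigma(z/h)>0$ and $G^\sigma(x)\le\delta_n\mathbf 1$. By induction on the length we obtain, for $z>0$ and $w\ge0$,
$$G^\rho(x)\ge0,\ \ \lambda_\rho(x)<0\ \Longrightarrow\ \lambda_\tau(x)<0\ \text{ for all }\tau\text{ extending }\rho.\tag{7}$$

Now let $(a,b)\in S$. Since $y>0$, the words $\tau$ with $\lambda_\tau(x)\ge0$ are the nonempty prefixes of one finite word $\sigma$, possibly empty. Moreover $\lambda_\tau(x)>0$ for the proper ones. Efficiency gives
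$$y=G^\sigma(x),\qquad v=H^\sigma(x).$$
So $a$ lies in an affine space $\Lambda_\sigma$ of dimension $k+2$.

Apply (7) to the finitely many words that branch off the path to $\sigma$, including the children of $\sigma$. It shows that, throughout a neighbourhood of $x$, we have $\lambda_\tau<0$ for every $\tau$ off this path. Hence near $a$ the set $A$ is defined by the constraints of $\sigma$ and $\sigma^-$ alone, and $b$ lies in the convex hull $Q_\sigma$ of their vectors. (For $\sigma=\emptyset$, omit $\sigma^-$.) The polytope $Q_\sigma$ has dimension at most $r+3$, since it lies in the affine hull of $n_\sigma$ and the $r+3$ vectors $b_j^{\sigma^-},\hat b_i^{\sigma^-}$.

By Lemma 2.1(iii) and compactness, a point of $E$ or $E^*$ either lies in one of the countably many sets $\Lambda_\sigma$ or $Q_\sigma$, or is a limit of certified points whose words tend to some $\omega\in\Omega$. Since $k+2\le s$ and $r+3\le t$, it remains to study these limits.

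*Step 3: the primal front.* In such a limit $y=0$. If $\omega\in\Omega_1$, then also $v=\mathbf 1$, so these limits lie in an affine space of dimension $k+2$.

Let $\omega\in\Omega_0$. Here $\zeta_\rho=\mathbf 1$ along the path, so $h=1-\mathbf 1^Tw$ and $\lambda_\rho(x)=h\,\ell_\rho(z/h)$. By (6), the points $z/h$ tend to $z_\omega$. As $0\le\ell_\rho(z/h)/c_\rho\le1$ and $\sum\gamma_\rho$ converges uniformly, the limit has the form
$$a_\omega(w)=(hz_\omega,\ w,\ 0,\ \mathbf 1-h\eta_\omega),\qquad\eta_\omega=\sum_{\rho\preceq\omega}\frac{\ell_\rho(z_\omega)}{c_\rho}\gamma_\rho,\tag{8}$$
with $w\ge0$ and $h\ge0$.

All points (8) are efficient. To see this, take any $\omega\in\Omega$. At $x=(z_\omega,0)$ we have $\lambda_\rho>0$ and $G^\rho\ge0$ along $\omega$, and by (6) and (7) we have $\lambda_\tau<0$ off $\omega$. Therefore $a_\omega(0)\in A$, and $\xi_\omega^Tz_\omega=1$ by (5). The points $(0,e_i,0,\mathbf 1)$ also belong to $A$, since every $\lambda_\rho$ is nonpositive there. By convexity the points (8) lie in $A$.

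For $\omega\in\Omega_0$ we have $n_\omega^Ta_\omega(w)=1$, and the $x$-part of $n_\omega$ is positive. So a point of $A$ dominating $a_\omega(w)$ has the same $x$. At this $x$, the values $G^\sigma$ and $H^\sigma$ converge along $\omega$ to $0$ and $\mathbf 1-h\eta_\omega$. The two points therefore coincide.

By (K5), the set of points (8) has dimension $k+\dim Z$, where $Z=\{(z_\omega,\eta_\omega):\omega\in\Omega_0\}$. Consider
$$W=\{(z_\omega,\ \kappa(\omega)-\eta_\omega):\ \omega\in\Omega_0\},\qquad\kappa(\omega)-\eta_\omega=\sum_{\rho\preceq\omega}\Big(1-\frac{\ell_\rho(z_\omega)}{c_\rho}\Big)\gamma_\rho.$$
Two words sharing their first $n$ letters give points of $W$ at distance $O(\delta_n)$. This follows from (b) for the terms of length at most $n$, and from (a) for the others. So $W$ is covered by $2^n$ sets of diameter $O(2^{-n^2})$, and has upper box dimension $0$.

The set $Z$ lies in a linear image of $K\times W$, and $K$ lies in a linear image of $Z\times W$. By (K5), $\dim Z=\dim K$. Hence $\dim E=s$.

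*Step 4: the dual front.* Let $\omega\in\Omega_0$. By (5), a limit of points of $Q_\sigma$ with $\sigma\to\omega$ has zero $y$-part. It also has scalar product 1 with each of the $k$ points $(0,e_i,0,\mathbf 1)$, because the vertices of these $Q_\sigma$ do. So these limits lie in an affine space of dimension $r+2$.

If $\omega\in\Omega_1$, then $\hat b_i^\sigma=\hat b_i^\emptyset$ for $\sigma$ near $\omega$. By (5) the limits have the form
$$b_\omega(\beta)=(1-\mathbf 1^T\beta)\,n_\omega+(0,0,0,\beta),\qquad\beta\ge0,\ \ \mathbf 1^T\beta\le1.\tag{9}$$
All points (9) belong to $B$. By (b), the set of vectors $\xi_\omega$ has upper box dimension $0$. So by (K5) the points (9) form a set of dimension $r+\dim K'=t$. It remains to prove that they are efficient.

Fix $\omega\in\Omega_1$, and let $\bar a=a_\omega(0)=(z_\omega,0,0,\mathbf 1)\in A$. We claim that the only elements of $\overline V$ having scalar product 1 with $\bar a$ are $n_\omega$ and the $\hat b_i^\emptyset$.

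Let $\rho$ be a word that is off $\omega$ and whose parent is on $\omega$. At $(z_\omega,0)$ we have $\lambda_\rho<0$ and $G^\rho>0$. These inequalities persist at $(\theta z_\omega,0)$ for some $\theta>1$. So (7) gives
$$n_\tau^T\bar a<1/\theta\qquad\text{for all }\tau\text{ extending }\rho.\tag{10}$$
This excludes $n_{\omega'}$ for every $\omega'\ne\omega$.

Each $\hat b_i^\sigma$ is an average of $\hat b_i^\emptyset$ and vectors $n_\tau$ with $\tau$ beginning with $0$. So (10), with $\rho=0$, excludes all these vectors and their limits, except $\hat b_i^\emptyset$ itself.

Finally, $G_j^\sigma(z_\omega,0)$ decreases strictly to $0$ along $\omega$ and increases when $\sigma$ leaves $\omega$. So it is always positive, which excludes every $b_j^\sigma$. By (5) the claim is proved.

Now take $b'\in E^*$ with $b'\ge b_\omega(\beta)$. Since $b_\omega(\beta)^T\bar a=1$, also $b'^T\bar a=1$. By Step 2, $b'$ lies in the convex hull of $\overline V$, so the claim gives $b'=b_\omega(\beta')$ for some $\beta'$. Comparing the $v$-parts gives $\beta'\ge\beta$, and comparing the $z$-parts gives $\mathbf 1^T\beta'\le\mathbf 1^T\beta$. Hence $b'=b_\omega(\beta)$, and $\dim E^*=t$. ∎

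Combining Theorems 3.2, 3.3, 4.1 and 4.3, we obtain the answer.

**Corollary 4.4.**

(i) *If $(s,t)$ occurs for $m$, then either $s$ and $t$ are integers with $s+t=m-1$, or $\lfloor s\rfloor+\lfloor t\rfloor\ge m$. The first case holds exactly when all primal and dual efficient pairs satisfy the duality equation (1).*

(ii) *Conversely, every pair in $[0,m-5]^2$ that satisfies one of these two conditions occurs for $m$.*

(iii) *For $m\ge3$, the possible values of $s$ are exactly $\{0,1\}\cup[2,m-1]$. Each of them occurs with $t=m-1$.*

## 5. Conclusions

The duality equation forces a trade-off between the dimensions of the two fronts. Its extreme case is precisely the class of problems for which the scalar duality theorem holds without change. Outside this class the integer parts of the dimensions add up to at least $m$, and Theorem 4.3 shows that this bound is attained even with both fronts fractal.

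Corollary 4.4(iii) is not confined to linear criteria. For continuous concave criteria on a compact convex set, translate the outcomes into the positive orthant. The nonnegative vectors lying below an outcome then form a corner with the same front. So no such problem has a front whose dimension lies strictly between 1 and 2.

The classification of pairs is complete for $m\le3$, for integer pairs, for $\max\{s,t\}=m-1$, and for $s,t\le m-5$. We have not completed it in the remaining strips. The restriction in Corollary 4.4(ii) cannot simply be dropped, because $(3/2,m-1)$ satisfies the inequality in (i) for $m\ge3$ and never occurs. The first undecided case is $m=4$ with $s,t\in[2,3)$ not both equal to 2.

## References

1. R. J. Adler, Hausdorff dimension and Gaussian fields, *Ann. Probab.* **5** (1977), 145-151.
2. R. D. Anderson and V. L. Klee, Convex functions and upper semi-continuous collections, *Duke Math. J.* **19** (1952), 349-357.
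3. K. J. Arrow, E. W. Barankin, and D. Blackwell, Admissible points of convex sets, *Contributions to the Theory of Games II*, Princeton University Press, Princeton, 1953, pp. 87-91.
4. E. Asplund, A $k$-extreme point is the limit of $k$-exposed points, *Israel J. Math.* **1** (1963), 161-162.
5. I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, Entropy splitting for antiblocking corners and perfect graphs, *Combinatorica* **10** (1990), 27-40.
6. K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, Wiley, Chichester, 1990.
7. N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, Topology of Pareto sets of strongly convex problems, arXiv:1904.03615.
8. F. Heyde, Geometric duality for convex vector optimization problems, arXiv:1109.3592.
9. F. Heyde and A. Löhne, Geometric duality in multiple objective linear programming, *SIAM J. Optim.* **19** (2008), 836-845.
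10. W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.
11. J. Ma and D. Sun, Solution set dimensions in convex optimization and primal-polar facial signatures, arXiv:2610.16901.
12. W. Sierpiński, Un théorème sur les continus, *Tôhoku Math. J.* **13** (1918), 300-303.
13. P. T. Thach, Duality equation and efficiency conditions in a vector-optimization problem, *Vietnam J. Math.* **38** (2010), 1-8.
14. P. T. Thach and T. V. Thang, Conjugate duality for vector-maximization problems, *J. Math. Anal. Appl.* **376** (2011), 94-102.
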